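# Minimax Suboptimality of Generated Data in Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are used to supply on-policy transitions when a pre-trained agent is fine-tuned. The guarantee of Liu et al. (2024) for this approach contains an initialization error that remains even when the generator is exact. We determine how much an inexact generator can improve a policy. For one iteration, under their assumptions and with their coverage coefficient, the minimax suboptimality is a power of the generator's errors, and we identify it up to universal constants. For $K$ iterations under coverability, the initialization error decays, the state distribution error is not amplified by any coverage coefficient, and the model error costs one factor of the horizon instead of two. This second bound is minimax optimal for deterministic exploration policies up to a factor $\log^*K$, and up to constants once $K$ is large enough. Neither upper bound needs Bellman completeness. We also show that an arbitrarily accurate transition model cannot replace the generator.

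## 1. Introduction

Offline-to-online reinforcement learning (RL) pre-trains an agent on logged data and then fine-tunes it with a small interaction budget. Logged transitions are plentiful but follow the wrong distribution, while online transitions follow the right one but are scarce. Energy-guided diffusion sampling (EDIS; Liu et al., 2024) addresses this by steering a diffusion model toward the distribution of the current policy.

The main guarantee for EDIS is Thm. 4.4 of Liu et al. (2024). With $H=1/(1-\gamma)$, it states that after one online iteration

$$
J(\pi^*)-J(\pi)\le 2\gamma H\epsilon_Q+\big(\sqrt{C_\pi}+1\big)H^2\big(R_{\max}\epsilon_d+\gamma L\epsilon_m\big). \tag{1}
$$

Here $\epsilon_Q$ is the initialization error, $\epsilon_d$ and $\epsilon_m$ are the generator's state distribution error and model error, $L$ is a Lipschitz constant, and $C_\pi$ bounds the ratio of optimal to current action probabilities. The first term does not depend on the generator. Moreover, the hypothesis behind Eq. (1) already makes the pre-trained policy $\epsilon_Q$-optimal (Sec. 2.1). For $\gamma\ge1/3$, the bound therefore certifies no gain from generated data. This leaves open the following question:

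*How much can a generator with errors $\epsilon_d$ and $\epsilon_m$ improve a pre-trained policy?*

We answer it with a procedure called **G**enerator **R**esidual **S**creening (GRS) and with matching lower bounds. For one iteration, with $\gamma\ge2/3$ and $C_\pi\ge2$, the minimax suboptimality is

$$
\Theta\big(\epsilon_Q\min\{1,\xi^\alpha\}\big),\qquad
\xi=H\Big(\epsilon_d+\frac{L^2\epsilon_m^2}{\epsilon_Q^2}\Big),\qquad
\alpha=\frac{\ln(1/\gamma)}{\ln(C_\pi/\gamma)}. \tag{2}
$$

This uses only the parameters of Eq. (1). Our upper bound never exceeds $\epsilon_Q$, and it vanishes as the generator becomes exact.

The exponent $\alpha$ is small, so we also study $K$ iterations in an environment with coverability coefficient $C$. For deterministic exploration policies, the minimax suboptimality is

$$
\min\Big\{\epsilon_Q,\ H\Big(\epsilon_Q\epsilon_d+\frac{\epsilon_QC}{K}+\sqrt C\,L\epsilon_m\Big)\Big\} \tag{3}
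$$

up to a factor $O(\log^*K)$. This factor disappears once $K$ is large enough for the generator's errors to dominate. The proof rests on a potential lemma that removes the logarithm from the usual coverability argument.

Finally, Liu et al. argue for direct generation over model rollouts by comparing two upper bounds. We prove a separation between the two kinds of access.

## 2. Preliminaries

### 2.1. Markov Decision Process and Pre-training

Consider an MDP $(\mathcal S,\mathcal A,T,r,\gamma,\rho_0)$ with a countable metric state space, finitely many actions, and rewards in $[0,R_{\max}]$. Only the kernel $T$ is unknown. Let $J(\pi)$ be the discounted return, $P_k^\pi$ the law of $(s_k,a_k)$, and $d^\pi=(1-\gamma)\sum_k\gamma^kP^\pi_k$ the occupancy. We write $x=(s,a)$, $\langle m,u\rangle=\sum_xm(x)u(x)$ and $\|u\|_m=\langle m,u^2\rangle^{1/2}$.

For a function $f(s,a)$, let $V_f(s)=\max_af(s,a)$, and let $\pi_f$ be the greedy policy with ties broken in a fixed order. Define

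$$
\mathcal Tf(x)=r(x)+\gamma\,\mathbb E_{s'\sim T(x)}V_f(s'),\qquad \Delta_f=f-\mathcal Tf .
$$

**Assumption 2.1.** The learner is given a class $\mathcal F$ containing $Q^*$. The class is closed under pointwise limits (for example, finite), and $f(\cdot,a)$ is $L$-Lipschitz for every $f\in\mathcal F$ and every $a$. The learner also has a function $Q_0$ and a stationary policy $\pi_0$ with

$$
\|Q^*-Q_0\|_\infty\le\epsilon_Q,\qquad \|V^*-V^{\pi_0}\|_\infty\le\epsilon_Q .
$$

We take $0<\epsilon_Q\le HR_{\max}$, since the upper value is achieved without pre-training.

Liu et al. assume more. Their class is closed under the Bellman operator of every policy. Their current policy $\pi_0$ is greedy for $Q_0$ (their Appx. A.2), and

$$
\|Q^*-Q_0\|_\infty+\|Q^{\pi_0}-Q_0\|_\infty\le\epsilon_Q .
$$

Comparing both $V^*$ and $V^{\pi_0}$ with $V_{Q_0}$ then gives $\|V^*-V^{\pi_0}\|_\infty\le\epsilon_Q$. We call these the *strong conditions*. Our upper bounds need only Assumption 2.1, and our lower bounds hold even under the strong conditions.

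Let $\mathcal F_0=\{f\in\mathcal F:\|f-Q_0\|_\infty\le\epsilon_Q\}$.

**Definition 2.2 (Coverage Coefficients).** The *action ratio* is at most $C_\pi$ if some policy $\pi^*$, optimal at every state, satisfies $\pi^*(a|s)\le C_\pi\pi_0(a|s)$ for all $s,a$. The *coverability* (Xie et al., 2023) is

$$
C_{\rm cov}=\sum_x\nu(x),\qquad \nu(x)=\sup_{f\in\mathcal F_0}d^{\pi_f}(x).
$$

The action ratio is the coefficient used in the proof of Eq. (1). The coverability is at least 1, and it involves only the policies that pre-training has not excluded.

### 2.2. Generative Modeling of Online Data

In one *iteration*, the learner submits a stationary policy $\pi$. It receives a distribution $\mu=\tilde d\times\pi$ over state-action pairs and a kernel $\widetilde T$ satisfying

$$
\mathrm{TV}(\mu,d^\pi)\le\epsilon_d,\qquad
\Big(\mathbb E_{x\sim\mu}W_1\big(T(x),\widetilde T(x)\big)^2\Big)^{1/2}\le\epsilon_m . \tag{4}
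$$

The answer is otherwise arbitrary. Liu et al. leave the two norms unspecified. We use the Wasserstein distance $W_1$ because their proof bounds value differences by $L$ times the distance between next states. The discrete metric gives total variation as a special case.

As in Eq. (1), we work with the generated distributions themselves, since synthetic samples cost no interaction. The learner knows $\epsilon_Q,\epsilon_d,\epsilon_m,L$ and the relevant coverage bound. The *minimax suboptimality* is the smallest expected value of $J(\pi^*)-J(\pi)$ that a randomized learner can guarantee over all instances and all generators satisfying Eq. (4).

## 3. GRS: Generator Residual Screening

### 3.1. Screening Value Functions

Let $\widetilde{\mathcal T}$ be the operator $\mathcal T$ with $\widetilde T$ in place of $T$. A function $f\in\mathcal F_0$ *passes* the answer $(\mu,\widetilde T)$ if

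$$
\|f-\widetilde{\mathcal T}f\|_\mu\le\gamma L\epsilon_m . \tag{5}
$$

The squared left side has an unbiased estimate from two next states generated at the same pair. Mhammedi et al. (2024) use this device with an exact simulator, and EDIS already generates next states conditionally. Under the strong conditions, unconditional triples suffice (Appx. A.7).

The threshold does not involve $\epsilon_d$, because the true residual of $Q^*$ vanishes everywhere.

### 3.2. One Iteration

Submit $\pi_0$. Choose a function $f$ that passes the answer, together with a policy $\hat\pi$ that is supported on the maximizers of $f$ and satisfies $\hat\pi\le C_\pi\pi_0$. The pair $(Q^*,\pi^*)$ shows that this is possible. Return the policy $\pi^{(h)}$ that follows $\hat\pi$ for $h$ steps and $\pi_0$ afterwards.

### 3.3. Several Iterations

For $t=1,\dots,K$:

1. Choose $f_t$ maximizing $\mathbb E_{\rho_0}V_f$ among the $f\in\mathcal F_0$ that pass all earlier answers.
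2. Submit $\pi_t=\pi_{f_t}$ and receive $(\mu_t,\widetilde T_t)$.
3. Record the score $c_t=\mathbb E_{\mu_t}\min\{|f_t-\widetilde{\mathcal T}_tf_t|,\,4\epsilon_Q\}$.

Return the $\pi_t$ with the smallest score. The maximum in step 1 is attained: $\mathcal F_0$ is compact under pointwise convergence, and the objective and constraints are continuous by dominated convergence.

## 4. Theoretical Analysis

All proofs are in Appx. A. We begin with the setting of Eq. (1).

**Theorem 4.1.** *Suppose Assumption 2.1 holds and the action ratio is at most $C_\pi$. For every $h\ge0$,*

$$
J(\pi^*)-J(\pi^{(h)})\le5\gamma^h\epsilon_Q+8HC_\pi^h\epsilon_Q\epsilon_d+4\sqrt H\,L\epsilon_m\sum_{k=1}^h(\gamma C_\pi)^{k/2}.
$$

*If $\gamma\ge2/3$ and $C_\pi\ge2$, a choice of $h\in\{0,1,\dots,\infty\}$ depending only on the known parameters gives*

$$
J(\pi^*)-J(\pi^{(h)})\le\epsilon_Q\min\{1,65\,\xi^\alpha\}.
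$$

The last bound is never larger than Eq. (1), and it tends to zero with the generator's errors. It is also optimal.

**Theorem 4.2.** *Let $\gamma\ge2/3$ and $C_\pi\ge2$. Every learner that sees one answer for $\pi_0$ has expected suboptimality at least $\frac17\epsilon_Q\min\{1,\xi^\alpha\}$ on some instance that satisfies the strong conditions and has action ratio at most $C_\pi$.*

Together these prove Eq. (2). In particular, Eq. (1) becomes false if its first term is deleted. For $\gamma=0.99$ and $C_\pi=2$ the exponent is $\alpha\approx0.014$, so one iteration makes poor use of an accurate generator. Exploration changes this.

Define $\ell_0=\max\{2,K\}$ and $\ell_{j+1}=\max\{2,\log_2\ell_j\}$. Let $\log^*K$ be the least $j\ge1$ with $\ell_j=2$. It is at most 4 for $K\le2^{65536}$.

**Theorem 4.3.** *Suppose Assumption 2.1 holds and $C_{\rm cov}\le C$. After $K$ iterations, the output $\pi$ of GRS satisfies, for every $j\ge1$,*

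$$
J(\pi^*)-J(\pi)\le H\Big(8\epsilon_Q\epsilon_d+\frac{20\,\epsilon_QC\ell_j}{K}+6j\sqrt C\,L\epsilon_m\Big).
$$

*In particular, let $\eta=\epsilon_Q\epsilon_d+\sqrt C L\epsilon_m$. If $\eta K\ge\epsilon_QC\ell_1$, the suboptimality is at most $28H\eta$.*

Up to constants, the terms compare as follows. The coefficients $C$ and $C_\pi$ are different, and Thm. 4.5(iii) shows that the change is necessary.

| Source of error | Eq. (1) | Thm. 4.3 with $j=1$ |
|---|---|---|
| Initialization | $H\epsilon_Q$ | $H\epsilon_QC\ell_1/K$ |
| State distribution | $\sqrt{C_\pi}H^2R_{\max}\epsilon_d$ | $H\epsilon_Q\epsilon_d$ |
| Model | $\sqrt{C_\pi}H^2L\epsilon_m$ | $\sqrt C\,HL\epsilon_m$ |

The state distribution error carries no coverage coefficient. It multiplies $\epsilon_Q$, so better pre-training makes it less harmful.

A generator fitted to the offline dataset can also reduce the exploration cost, even if it resembles no online distribution.

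**Corollary 4.4.** *Suppose the learner also has a pair $(\mu_0,\widetilde T_0)$, where $\mu_0$ is any distribution and the model error under $\mu_0$ is at most $\epsilon_0$. Require each $f_t$ to pass it with threshold $\gamma L\epsilon_0$. For $\kappa\ge0$, let $C_\kappa=\sum_x(\nu(x)-\kappa\mu_0(x))_+$. Then, for all $\kappa\ge0$ and $j\ge1$,*

$$
J(\pi^*)-J(\pi)\le H\Big(8\epsilon_Q\epsilon_d+\frac{20\,\epsilon_QC_\kappa\ell_j}{K}+\big(2+4j\sqrt{C_\kappa}\big)L\epsilon_m+2\sqrt\kappa\,L\epsilon_0\Big).
$$

The next result shows that each term of Thm. 4.3 is needed.

**Theorem 4.5.** *Let $\gamma\ge1/2$, $\epsilon_d>0$, $K\ge1$ and $C\ge4$. The following lower bounds on the minimax suboptimality after $K$ iterations hold under the strong conditions.*

*(i) If $C_{\rm cov}\le C$ and arbitrary stationary policies may be submitted, it is at least*

$$
\tfrac1{40}\min\big\{\epsilon_Q,\ H(\epsilon_Q\epsilon_d+\sqrt CL\epsilon_m)\big\}.
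$$

*(ii) If $C_{\rm cov}\le C$ and the submitted policies are deterministic, it is at least $1/72$ times the expression in Eq. (3).*

*(iii) If coverability is unrestricted and the action ratio is at most an integer $C_\pi\ge2$, then even with arbitrary stationary policies it is at least*

$$
\tfrac1{16}\,\epsilon_Q\min\big\{1,(HL^2\epsilon_m^2/\epsilon_Q^2)^\alpha\big\}.
$$

GRS submits deterministic policies, and the learner can return $\pi_0$ whenever $\epsilon_Q$ is the smaller guarantee. Thus part (ii) and Thm. 4.3 with $j=\log^*K$ prove Eq. (3). When $\eta K\ge\epsilon_QC\ell_1$, part (i) shows that the minimax value is $\Theta(\min\{\epsilon_Q,H\eta\})$ among all learners. By part (iii), no number of iterations improves the power of $\epsilon_m$ in Eq. (2) if only the action ratio is controlled.

We finish with model-based generation. In Thm. 4.5 of Liu et al., the learner has a kernel that is accurate under the true occupancy, and it produces states by rolling out this kernel.

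**Theorem 4.6.** *Let $\gamma\ge1/2$ and $\epsilon_m>0$. There are two MDPs satisfying the strong conditions with $C_{\rm cov}\le4$, and a single kernel $\widetilde T$, such that in both MDPs*

$$
\mathbb E_{x\sim d^\pi}W_1\big(T(x),\widetilde T(x)\big)^2\le\epsilon_m^2\quad\text{for every }\pi .
$$

*Every learner whose only information about $T$ is $\widetilde T$ has expected suboptimality at least $\epsilon_Q/8$ in one of them.*

On the same MDPs, the bound of Thm. 4.3 tends to zero as $\epsilon_d,\epsilon_m\to0$ and $K\to\infty$. The generated state distribution is therefore essential, because it tells the learner where the model can be trusted. The separation concerns Wasserstein errors and rollouts without access to real states. It exploits a learned model that is not smooth; Asadi et al. (2018) control rollouts of Lipschitz models.

## 5. Related Work

**Offline-to-online Reinforcement Learning.** Li et al. (2023) and Huang et al. (2025) bound the sample complexity of learning from real offline and online transitions. Li and Zhang (2026) show that an accurate pre-trained Q function need not reduce worst-case online sample complexity. We study a different resource, a generator whose bias does not average out with more samples.

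**Diffusion Models in Reinforcement Learning.** Lu et al. (2023), Jackson et al. (2024) and Yang et al. (2026) train policies on diffusion-generated experience. The closest work is Liu et al. (2024), from which we take the problem and the error parameters. We know of no earlier matching bounds for it.

**Coverage and Misspecification.** The procedure of Sec. 3.3 combines global optimism (Jiang et al., 2017) with the residual test of SimGolf (Mhammedi et al., 2024), which assumes exact resets. Amortila et al. (2024b) avoid completeness through density ratios instead. Lem. A.2 refines the potential argument of Xie et al. (2023), which would give $\sqrt{C\log K}$ in the model error term. Exponentially discounted potentials appear in non-stationary bandits (Russac et al., 2019); here they serve only in the analysis.

Square-root amplification of misspecification is known for linear features (Du et al., 2020; Lattimore et al., 2020). Amortila et al. (2024a) show that amplification by coverage can be avoided for uniform errors, but not for mean-square errors in regression. Our hidden-action argument follows statistical query lower bounds (Kearns, 1998). The balance between forgetting and likelihood ratios behind Eq. (2) has an analogue in off-policy evaluation for partially observed processes (Hu and Wager, 2023).

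## 6. Conclusion

We have characterized how much an inexact on-policy generator can improve a pre-trained policy. One iteration yields a power of the generator's errors, while exploration under coverability yields a linear dependence. Two gaps remain in the multi-iteration result: the factor $\log^*K$ before the generator's errors dominate, and the number of iterations needed by stochastic exploration policies. Our bounds are information-theoretic. They do not address the cost of optimizing over $\mathcal F$ or the number of real samples needed to achieve Eq. (4).

## References

- Amortila, P., Cao, T., Krishnamurthy, A. (2024a). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Amortila, P., Foster, D., Jiang, N., Sekhari, A., Xie, T. (2024b). Harnessing density ratios for online reinforcement learning. arXiv:2401.09681.
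- Antos, A., Szepesvári, C., Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- Asadi, K., Misra, D., Littman, M. (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.
- Du, S., Kakade, S., Wang, R., Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Hu, Y., Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.
- Huang, R., Li, D., Shi, C., Shen, C., Yang, J. (2025). Augmenting online RL with offline data is all you need. arXiv:2505.13768.
- Jackson, M., et al. (2024). Policy-guided diffusion. arXiv:2404.06356.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
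- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*.
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, G., Zhan, W., Lee, J., Chi, Y., Chen, Y. (2023). Reward-agnostic fine-tuning: Provable statistical benefits of hybrid reinforcement learning. *NeurIPS*.
- Li, S., Zhang, W. (2026). Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966.
- Liu, X.-H., Liu, T.-S., Jiang, S., Chen, R., Zhang, Z., Chen, X., Yu, Y. (2024). Energy-guided diffusion sampling for offline-to-online reinforcement learning. *ICML*. arXiv:2407.12448.
- Lu, C., Ball, P., Teh, Y. W., Parker-Holder, J. (2023). Synthetic experience replay. arXiv:2303.06614.
- Mhammedi, Z., Foster, D., Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
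- Russac, Y., Vernade, C., Cappé, O. (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.
- Xie, T., Foster, D., Bai, Y., Jiang, N., Kakade, S. (2023). The role of coverage in online reinforcement learning. arXiv:2210.04157.
- Yang, Y., Guo, Y., Liu, A., Xu, P. (2026). Cross-domain energy-guided diffusion generation for off-dynamics reinforcement learning. arXiv:2605.24810.

## A. Proofs and Additional Theory

### A.1. Proof of Thm. 4.1

We first collect the properties of the screening test. Part (d) is the standard telescoping argument.

**Lemma A.1.** *Let $f\in\mathcal F_0$, and let $(\mu,\widetilde T)$ have model error at most $\epsilon_m$.*

*(a) $\|\mathcal Tf-\widetilde{\mathcal T}f\|_\mu\le\gamma L\epsilon_m$.*

*(b) $Q^*$ passes. If $f$ passes, then $\|\Delta_f\|_\mu\le2\gamma L\epsilon_m$.*

*(c) $\|V_f-V^*\|_\infty\le2\epsilon_Q$ and $\|\Delta_f\|_\infty\le4\epsilon_Q$.*

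*(d) For every stationary $\pi$ and every $h\ge0$,*

$$
\mathbb E_{\rho_0}V_f\ge\mathbb E^\pi\Big[\sum_{k<h}\gamma^k(r+\Delta_f)(s_k,a_k)+\gamma^hV_f(s_h)\Big],
$$

*with equality if $\pi$ is supported on the maximizers of $f$.*

*Proof.* The function $V_f$ is $L$-Lipschitz, so $|\mathcal Tf-\widetilde{\mathcal T}f|(x)\le\gamma LW_1(T(x),\widetilde T(x))$. This gives (a). Part (b) follows from $Q^*=\mathcal TQ^*$ and the triangle inequality.

For (c), use $\|f-Q^*\|_\infty\le2\epsilon_Q$ and $\Delta_f=(f-Q^*)-(\mathcal Tf-\mathcal TQ^*)$.

For (d), iterate

$$
V_f(s)\ge\mathbb E_{a\sim\pi(s)}f(s,a)=\mathbb E\big[(r+\Delta_f)(s,a)+\gamma V_f(s')\big].
$$

The inequality is an equality for a greedy policy. ∎

Let $(f,\hat\pi)$ be the pair chosen in Sec. 3.2, and put $U(\pi)=\sum_{k<h}\gamma^k\langle P_k^\pi,|\Delta_f|\rangle$. We have $V^*-2\epsilon_Q\le V_f\le V^{\pi_0}+3\epsilon_Q$. Applying Lem. A.1(d) to $\pi^*$ and to $\hat\pi$ gives

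$$
J(\pi^*)-2\gamma^h\epsilon_Q-U(\pi^*)\le\mathbb E_{\rho_0}V_f\le J(\pi^{(h)})+3\gamma^h\epsilon_Q+U(\hat\pi). \tag{6}
$$

It remains to bound $U(\pi)$ for a policy $\pi\le C_\pi\pi_0$. Comparing the probabilities of trajectories gives $P_k^\pi\le C_\pi^{k+1}P_k^{\pi_0}$.

Let $m=\min\{d^{\pi_0},\mu\}$ and $\varphi=m/d^{\pi_0}\in[0,1]$, with $\varphi=0$ where $d^{\pi_0}=0$. Then $\langle d^{\pi_0},1-\varphi\rangle=\mathrm{TV}(d^{\pi_0},\mu)\le\epsilon_d$. By Lem. A.1(c),

$$
\sum_{k<h}\gamma^k\langle P^\pi_k,(1-\varphi)|\Delta_f|\rangle\le4\epsilon_QC_\pi^hH\epsilon_d .
$$

For the other part, use Jensen's inequality, $\varphi^2\le\varphi$, $P_k^{\pi_0}\le H\gamma^{-k}d^{\pi_0}$ and $m\le\mu$:

$$
\gamma^k\langle P_k^\pi,\varphi|\Delta_f|\rangle
\le\gamma^k\big(C_\pi^{k+1}H\gamma^{-k}\big)^{1/2}\|\Delta_f\|_\mu
\le2\sqrt H(\gamma C_\pi)^{(k+1)/2}L\epsilon_m .
$$

Summing over $k<h$ and substituting both policies into Eq. (6) proves the first claim.

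Now let $\gamma\ge2/3$ and $C_\pi\ge2$, so that $\gamma C_\pi\ge4/3$. The geometric sum is at most $7.5(\gamma C_\pi)^{h/2}$, so the bound is at most

$$
\gamma^h\epsilon_Q\Big(5+8\,\xi(C_\pi/\gamma)^h+30\sqrt{\xi(C_\pi/\gamma)^h}\Big).
$$

If $0<\xi<1$, take $h=\lfloor\ln(1/\xi)/\ln(C_\pi/\gamma)\rfloor$. Then $\xi(C_\pi/\gamma)^h\le1$ and $\gamma^h\le\xi^\alpha/\gamma$, which gives $65\epsilon_Q\xi^\alpha$. If $\xi=0$, let $h\to\infty$. Whenever $65\xi^\alpha>1$, use $h=0$ instead. This returns $\pi_0$, whose suboptimality is at most $\epsilon_Q$. ∎

### A.2. Proof of Thm. 4.2

We define a family of MDPs that is also used in Appx. A.5. Put $b=\epsilon_Q$. The parameters are the number of actions $A\ge2$, a depth $h\ge0$, the number of roots $I$, and probabilities $\sigma,q$. The unknown is $\theta=(\theta_1,\dots,\theta_I)$, where each $\theta_i$ is a word of $h+1$ actions.

- The states are the *nodes* $(i,w)$, with $i\le I$ and $w$ a word of length at most $h$, and two absorbing states $\mathsf g$ and $\mathsf z$.
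- The initial distribution puts mass $\sigma/I$ on each root $(i,\emptyset)$ and the rest on $\mathsf z$.
- If $|w|<h$, action $a$ leads from $(i,w)$ to $(i,wa)$.
- If $|w|=h$ and $wa=\theta_i$, action $a$ leads to $\mathsf g$ with probability $q$ and to $\mathsf z$ otherwise. All other actions at depth $h$ lead to $\mathsf z$.
- The reward is $(1-\gamma)b\le R_{\max}$ at $\mathsf g$ and zero elsewhere.
- Distinct states are at distance $b/L$, so $W_1=(b/L)\,\mathrm{TV}$.

Let $\mathcal F$ consist of all functions into $[0,b]$ that do not depend on the action at $\mathsf g$ or at $\mathsf z$. This class is $L$-Lipschitz, is closed under every policy's Bellman operator, and contains every $Q^\pi$. Take $Q_0\equiv b/2$. Every policy $\pi$ is greedy for $Q_0$ and satisfies $\|Q^*-Q_0\|_\infty+\|Q^\pi-Q_0\|_\infty\le b$. Hence the strong conditions hold, and neither $\mathcal F$ nor $Q_0$ depends on $\theta$.

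Let $\beta_\theta(\pi)$ be the average over $i$ of the probability that $\pi$ plays the word $\theta_i$ from root $i$. For every policy, including history-dependent ones,

$$
J(\pi^*)-J(\pi)=\gamma^{h+1}\sigma qb\,\big(1-\beta_\theta(\pi)\big). \tag{7}
$$

Let $\widetilde T_{\rm null}$ be the kernel obtained by setting $q=0$. It does not depend on $\theta$.

To prove Thm. 4.2, we may assume $\xi>0$. Take $A=2$, $I=1$, $\sigma=q=1$ and

$$
h=\max\big\{0,\lceil\ln(2/\xi)/\ln(C_\pi/\gamma)\rceil\big\}.
$$

Let $\theta$ be $1^h1$ or $1^h2$. The policy $\pi_0$ plays action 1 with probability $1/C_\pi$ at nodes of depth less than $h$, and is uniform elsewhere. The policy that follows $\theta$ along its path and agrees with $\pi_0$ elsewhere is optimal. So the action ratio is at most $C_\pi$.

The occupancy $d^{\pi_0}$ is the same for both values of $\theta$. The kernel $\widetilde T_{\rm null}$ is wrong only at the node $1^h$, whose occupancy is

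$$
u=(1-\gamma)(\gamma/C_\pi)^h\le(1-\gamma)\xi/2\le\max\{\epsilon_d,(L\epsilon_m/b)^2\}.
$$

If $u\le(L\epsilon_m/b)^2$, the generator returns $(d^{\pi_0},\widetilde T_{\rm null})$. Otherwise $u\le\epsilon_d$, and it first moves the mass of that node to $\mathsf z$, which makes the model error zero. In either case the answer satisfies Eq. (4) and does not depend on $\theta$.

The two values of $\beta_\theta$ sum to at most 1. By Eq. (7), the expected loss for one of them is at least

$$
\tfrac12\gamma^{h+1}b\ge\tfrac12\gamma^2\,2^{-\alpha}\,b\min\{1,\xi^\alpha\}\ge\tfrac17b\min\{1,\xi^\alpha\}.
$$

The last step uses $\gamma\ge2/3$ and $\alpha\le1/2$. ∎

### A.3. Proof of Thm. 4.3

The next lemma controls the part of each occupancy that the generator reproduces.

**Lemma A.2.** *Let $0\le m_t\le\nu$ and $0\le e_t\le G$ be functions on a countable set, for $t=1,\dots,K$, with $\sum_x\nu(x)\le C$. Suppose $\|e_t\|_{m_i}\le\varepsilon$ whenever $i<t$. Then, for every $j\ge0$,*

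$$
\sum_{t=1}^K\langle m_t,e_t\rangle\le5GC\ell_j+jK\varepsilon\sqrt{3C}.
$$

*Proof.* We may discard the points where $\nu=0$. Suppose that $\sum_tm_t\le n\nu$ pointwise for some $n>0$. This holds initially with $n=K$. We construct functions $0\le m_t'\le m_t$ such that

$$
\sum_tm'_t\le2\log_2(1+n)\,\nu,\qquad
\sum_t\langle m_t-m'_t,e_t\rangle\le K\varepsilon\sqrt{3C}. \tag{8}
$$

Put $B=\ln(1+n)$, $\lambda=K/(K+B)$ and $y_t=m_t/\nu\in[0,1]$. Define pointwise

$$
S_1=0,\qquad S_{t+1}=\lambda(S_t+y_t),\qquad m'_t=\frac{m_t}{1+S_t}.
$$

We have $1+S_{t+1}\ge\lambda(1+S_t+y_t)$ and $\ln\lambda\ge-B/K$. Also $\ln(1+v)\ge v\ln2$ for $v\in[0,1]$. Therefore

$$
\ln(1+S_{t+1})-\ln(1+S_t)\ge-\frac BK+\ln2\cdot\frac{y_t}{1+S_t}.
$$

Summing over $t$ and using $S_{K+1}\le n$ yields

$$
\sum_t\frac{y_t}{1+S_t}\le\frac{2B}{\ln2}. \tag{9}
$$

This is the first part of Eq. (8).

Next, $\nu S_t=\sum_{i<t}\lambda^{t-i}m_i$ and $\sum_{k\ge1}\lambda^k=K/B$. The hypothesis thus gives $\langle\nu S_t,e_t^2\rangle\le K\varepsilon^2/B$. Since $m_t-m_t'=\nu y_tS_t/(1+S_t)$, Cauchy–Schwarz gives

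$$
\sum_t\langle m_t-m_t',e_t\rangle
\le\Big(\sum_{t,x}\frac{\nu y_t^2S_t}{(1+S_t)^2}\Big)^{1/2}\Big(\sum_t\langle\nu S_t,e_t^2\rangle\Big)^{1/2}
\le\Big(\frac{2BC}{\ln2}\cdot\frac{K^2\varepsilon^2}{B}\Big)^{1/2}.
$$

The last step uses $y_t^2S_t/(1+S_t)^2\le y_t/(1+S_t)$ and Eq. (9). The factor $B$ cancels, and $2/\ln2<3$. This proves Eq. (8).

The functions $m_t'$ again satisfy the hypotheses of the lemma. Apply the construction $j$ times, with $n_0=K$ and $n_{k+1}=2\log_2(1+n_k)$. The remaining functions sum to at most $n_j\nu$, so they contribute at most $GCn_j$.

Finally, $2\log_2(1+5v)\le5\max\{2,\log_2v\}$ for $v\ge2$. For $v\le4$ this follows from $2\log_221<10$, and for $v\ge4$ from $1+5v\le v^{5/2}$. Induction now gives $n_j\le5\ell_j$. ∎

Put $e_t=|\Delta_{f_t}|$ and $m_t=\min\{d^{\pi_t},\mu_t\}$. Since $Q^*$ passes every answer, $J(\pi^*)\le\mathbb E_{\rho_0}V_{f_t}$. Letting $h\to\infty$ in Lem. A.1(d) gives

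$$
J(\pi^*)-J(\pi_t)\le H\langle d^{\pi_t},e_t\rangle. \tag{10}
$$

We have $m_t\le\nu$ and $e_t\le4\epsilon_Q$. For $i<t$, Lem. A.1(b) gives $\|e_t\|_{m_i}\le\|e_t\|_{\mu_i}\le2\gamma L\epsilon_m$. By Lem. A.2,

$$
\frac1K\sum_t\langle m_t,e_t\rangle\le\frac{20\epsilon_QC\ell_j}{K}+2\sqrt3\,j\sqrt C\,L\epsilon_m. \tag{11}
$$

Both $d^{\pi_t}-m_t$ and $\mu_t-m_t$ are nonnegative and have mass at most $\epsilon_d$. Hence $\langle d^{\pi_t},e_t\rangle$ and $\langle\mu_t,e_t\rangle$ both lie in the interval

$$
\big[\langle m_t,e_t\rangle,\ \langle m_t,e_t\rangle+4\epsilon_Q\epsilon_d\big]. \tag{12}
$$

Clipping at $4\epsilon_Q$ is 1-Lipschitz and leaves $e_t$ unchanged. So Lem. A.1(a) gives $|c_t-\langle\mu_t,e_t\rangle|\le L\epsilon_m$. If $\hat t$ has the smallest score, then

$$
\langle d^{\pi_{\hat t}},e_{\hat t}\rangle
\le\frac1K\sum_tc_t+L\epsilon_m+4\epsilon_Q\epsilon_d
\le\frac1K\sum_t\langle m_t,e_t\rangle+2L\epsilon_m+8\epsilon_Q\epsilon_d. \tag{13}
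$$

Combine Eqs. (10), (11) and (13), and use $2+2\sqrt3j\sqrt C\le6j\sqrt C$. The last claim of the theorem is the case $j=1$. ∎

### A.4. Proof of Cor. 4.4

The function $Q^*$ also passes the offline pair, so Eqs. (10) and (13) still hold. Split

$$
m_t=\min\{m_t,\kappa\mu_0\}+(m_t-\kappa\mu_0)_+ .
$$

The first part has mass at most 1. By Cauchy–Schwarz and Lem. A.1(b), its pairing with $e_t$ is at most $\sqrt\kappa\,\|e_t\|_{\mu_0}\le2\sqrt\kappa L\epsilon_0$.

The second part is at most $m_t$ and at most $(\nu-\kappa\mu_0)_+$. So Lem. A.2 applies to it with $C_\kappa$ in place of $C$. Substituting both bounds into Eq. (13) proves the claim. ∎

### A.5. Proof of Thm. 4.5

Use the family of Appx. A.2 with $\pi_0$ uniform. Draw the words $\theta_i$ independently and uniformly, and put $p=A^{-(h+1)}$.

For a stationary policy $\pi$, the occupancy of the nodes does not depend on $\theta$. The state $\mathsf g$ has mass $\gamma^{h+1}\sigma q\beta_\theta(\pi)$, and $\mathsf z$ has the rest. When $h=0$, greedy policies all use the same action at $\mathsf g$ and at $\mathsf z$, so

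$$
C_{\rm cov}\le\sigma A/H+2. \tag{14}
$$

We define two answers that do not depend on $\theta$. Both use $\widetilde T_{\rm null}$.

- The *null answer* gives the nodes their true masses, gives $\mathsf g$ the mass $\gamma^{h+1}\sigma qp$, and gives $\mathsf z$ the rest. Its state distribution error is at most $|\beta_\theta(\pi)-p|$. Its squared model error is $(1-\gamma)\gamma^h\sigma\beta_\theta(\pi)(qb/L)^2$.
- The *blind answer*, used for $h=0$, additionally moves the mass of all roots to $\mathsf z$. Its state distribution error is at most $\sigma/H+|\beta_\theta(\pi)-p|$. Its model error is zero.

**Lemma A.3.** *Let $\tau=\min\{\epsilon_d/2,p\}$ and $I\ge\ln(8K)/(2\tau^2)$. Suppose one of these two answers satisfies Eq. (4) whenever $|\beta_\theta(\pi)-p|\le\tau$. Then every learner has expected loss at least $\gamma^{h+1}\sigma qb/4$ for some $\theta$.*

*Proof.* The generator gives that answer whenever it satisfies Eq. (4), and gives the exact answer otherwise.

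Fix the learner's randomness and run it against the $\theta$-independent answers. This defines submitted policies $\pi_1,\dots,\pi_K$ and an output $\hat\pi$, none of which depends on $\theta$. Each $\beta_\theta(\pi_t)$ is an average of $I$ independent $[0,1]$-valued variables with mean $p$. By Hoeffding's inequality, the event $E$ that all $K$ averages are within $\tau$ of $p$ has probability at least $3/4$.

On $E$, the actual interaction coincides with this run. Moreover,

$$
\mathbb E\big[\mathbf 1_E(1-\beta_\theta(\hat\pi))\big]\ge3/4-p\ge1/4 .
$$

Average over the learner's randomness and apply Eq. (7). ∎

We now choose the parameters. In each use of Lem. A.3, $I$ is as large as it requires.

**Model error.** Take $h=0$, $\sigma=1$, $A=\lfloor H(C-2)\rfloor$ and $q=\min\{1,H\sqrt CL\epsilon_m/(3b)\}$. Eq. (14) gives $C_{\rm cov}\le C$. Since $H\ge2$ and $C\ge4$, we have $A\ge HC/4$.

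If $|\beta_\theta-p|\le\tau$, then $\beta_\theta\le2/A$. The null answer then has squared model error at most $8(qb/L)^2/(H^2C)\le\epsilon_m^2$. Lem. A.3 gives loss at least

$$
\tfrac1{24}\min\{b,H\sqrt CL\epsilon_m\}. \tag{15}
$$

**State distribution error.** Take $h=0$, $A=2$, $q=1$ and $\sigma=\min\{1,H\epsilon_d/2\}$. Then $C_{\rm cov}\le3$. When $|\beta_\theta-p|\le\tau$, the blind answer has state distribution error at most $\sigma/H+\tau\le\epsilon_d$. Lem. A.3 gives loss at least

$$
\tfrac1{16}\min\{b,Hb\epsilon_d\}. \tag{16}
$$

**Number of iterations.** Suppose the submitted policies are deterministic. Take $h=0$, $I=1$, $q=1$, $A=2(K+1)$ and $\sigma=\min\{1,H(C-2)/A\}$, so that $C_{\rm cov}\le C$.

Unless the submitted policy plays $\theta$ at the root, the generator returns the true occupancy and $\widetilde T_{\rm null}$. This answer has both errors zero and does not depend on $\theta$. If the policy does play $\theta$, the generator answers exactly.

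Fix the learner's randomness and consider the run against the $\theta$-independent answers. It tries $\theta$ with probability at most $K/A$, and its output has $\mathbb E\beta_\theta=1/A$. By Eq. (7), the expected loss is at least $\gamma\sigma b(1-(K+1)/A)\ge\sigma b/4$. Since $\sigma\ge\min\{1,HC/(8K)\}$, this is at least

$$
\tfrac1{32}\min\{b,HbC/K\}. \tag{17}
$$

The map $v\mapsto\min\{b,v\}$ is subadditive on $[0,\infty)$. Thus Eqs. (15) and (16) give part (i), with $24+16=40$. Adding Eq. (17) gives part (ii), with $40+32=72$.

**Unrestricted coverability.** Let $\xi_m=H(L\epsilon_m/b)^2$, which we may assume is positive. Take $A=C_\pi$, $\sigma=q=1$ and

$$
h=\max\big\{0,\lceil\ln(1/\xi_m)/\ln(A/\gamma)\rceil\big\}.
$$

The action ratio is at most $A$ because $\pi_0$ is uniform. If $\beta_\theta\le2p\le A^{-h}$, the null answer has squared model error at most $(1-\gamma)(\gamma/A)^h(b/L)^2\le\epsilon_m^2$. Lem. A.3 gives loss at least

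$$
\gamma^{h+1}b/4\ge\gamma^2b\min\{1,\xi_m^\alpha\}/4 .
$$

Since $\gamma\ge1/2$, this proves part (iii). ∎

### A.6. Proof of Thm. 4.6

Put $b=\epsilon_Q$ and use the actions $\{1,2\}$. The states are the initial state $s_0$, four states $y_a^\pm$ with $a\in\{1,2\}$, and absorbing states $\mathsf g,\mathsf z$. The reward is $(1-\gamma)b$ at $\mathsf g$ and zero elsewhere. The distance between $y_a^+$ and $y_a^-$ is $\min\{\epsilon_m,b/L\}$. All other pairs of distinct states are at distance $b/L$.

For $\theta\in\{1,2\}$, let $\bar\theta$ be the other action. In the MDP indexed by $\theta$:

- At $s_0$, action $\theta$ leads to $y_\theta^+$ and action $\bar\theta$ leads to $y_{\bar\theta}^-$.
- Under either action, both states $y_\theta^\pm$ lead to $\mathsf g$, and both states $y_{\bar\theta}^\pm$ lead to $\mathsf z$.

Let $\mathcal F$ consist of the functions into $[0,b]$ with $f(y_a^+,\cdot)=f(y_a^-,\cdot)$ for both $a$. Take $Q_0\equiv b/2$ and $\pi_0$ uniform. The class is $L$-Lipschitz and closed under every policy's Bellman operator in both MDPs, so the strong conditions hold. Summing over the reachable pairs gives

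$$
C_{\rm cov}\le2(1-\gamma)+4\gamma(1-\gamma)+4\gamma^2\le4 .
$$

Let $\widetilde T$ send $(s_0,a)$ to $y_a^+$, each $y_a^+$ to $\mathsf g$, and each $y_a^-$ to $\mathsf z$, with $\mathsf g$ and $\mathsf z$ absorbing. In either MDP this kernel is exact at every reachable pair except $(s_0,\bar\theta)$, where its Wasserstein error is at most $\epsilon_m$.

The learner thus has the same information in both MDPs. In one of them it chooses the wrong first action with probability at least $1/2$. Its expected loss there is at least $\gamma^2b/2\ge b/8$. ∎

### A.7. Screening with Unconditional Samples

Suppose $\mathcal TF\in\mathcal F$ for every $F\in\mathcal F$, as under the strong conditions. Following Antos et al. (2008), let

$$
\mathcal L(u,f)=\mathbb E\big(u(x)-r(x)-\gamma V_f(s')\big)^2,\qquad x\sim\mu,\quad s'\sim\widetilde T(x),
$$

and replace Eq. (5) by

$$
\mathcal L(f,f)-\inf_{u\in\mathcal F}\mathcal L(u,f)\le(\gamma L\epsilon_m)^2 .
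$$

This test uses only the law of the generated triples. The conditional variances cancel, so its left side equals

$$
\|f-\widetilde{\mathcal T}f\|_\mu^2-\inf_{u\in\mathcal F}\|u-\widetilde{\mathcal T}f\|_\mu^2 .
$$

Taking $u=\mathcal Tf$ and using Lem. A.1(a) shows that the infimum lies in $[0,(\gamma L\epsilon_m)^2]$. Hence $Q^*$ passes, and every passing $f$ satisfies $\|\Delta_f\|_\mu\le(1+\sqrt2)\gamma L\epsilon_m$. The left side is lower semicontinuous in $f$, so the optimistic maximum is still attained.

The proof of Thm. 4.1 is unchanged apart from constants. Averaging Eqs. (10) and (12) over $t$ and applying Lem. A.2 also gives the bound of Thm. 4.3, up to constants, in expectation for a uniformly chosen iterate $\pi_t$.
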